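# ONE SAMPLE, MANY ROUNDS: THE EXACT LEAKAGE RATE OF $V_\alpha$-STABLE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The correlation measure $V_\alpha$, which at $\alpha=2$ records the variance of an algorithm's output distribution, has been proposed as a notion of algorithmic stability. We ask how quickly a sample of $n$ records can leak when it is reused by adaptively chosen algorithms, each satisfying $V_\alpha\le v$ for every data distribution. Fix $1<\alpha<\infty$ and $v>0$. One such algorithm reveals $\mathcal O(1)$ nats. We prove that the most that $k$ order-invariant algorithms can reveal is
$$(1+o(1))\,\frac{k\,n^2}{\sum_{j\ge1}(\alpha-j)_+}\quad\text{nats},$$
as $n\to\infty$ and $k/\log n\to\infty$. The growth is linear in $k$, and its leading term does not involve $v$. In particular, reconstructing $n$ records of $d\gg n\log n$ nats each takes $(1+o(1))\,d/n$ variance-stable rounds. We also determine the leading constants for order-dependent algorithms, large budgets, and Sibson information. The proofs combine an information inequality for correlated inputs with a hash function whose level sets can be controlled under all data distributions at once.

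## 1 INTRODUCTION

A dataset is rarely used only once, and later analyses usually depend on the results of earlier ones. A measure of stability should therefore say something about reuse. For a single algorithm, Xu & Raginsky (2017) bound the generalization error by the mutual information between the sample $S$ and the output $W$. The paper *One Measure, Many Bounds* (see also Momeni Hamaneh et al., 2026) works instead with the measure $V_\alpha(S;W)$ of Mojahedian et al. (2019). It proposes $V_2(S;W)=\sum_w\sqrt{\mathrm{Var}_S[p(w|S)]}$ as a measure of stability. Such a guarantee concerns an i.i.d. sample, but conditionally on one output the sample is no longer i.i.d.

Existing composition theorems avoid this difficulty through other hypotheses. Max-information (Dwork et al., 2015), maximal leakage (Esposito et al., 2021) and universal CMI (Steinke & Zakynthinou, 2020) compose because they control correlated inputs. Zhu et al. (2026) obtain linear growth by recalibrating noise to the interaction history. Typical stability and perfect generalization compose when their exceptional probabilities are small enough (Bassily & Freund, 2016; Banihashem et al., 2026). The composition theorems of Wu et al. (2020) for Sibson information concern repeated independent observations through a fixed channel.

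Guarantees that cover only product inputs can also fail badly under reuse. Rogers et al. (2016) show that a short syndrome lets an approximately private algorithm reveal its whole input. Nissim et al. (2018) compose $\mathcal O(\log n)$ post hoc generalizing algorithms into one that overfits on records of $\mathcal O(\log n)$ bits. These examples do not say how much information such algorithms can extract from long records. To our knowledge, that rate has not been determined for any finite order $\alpha$.

The technique closest to our upper bound conditions on all records but one. The resulting quantity adds over rounds (Raginsky et al., 2016; Cuff & Yu, 2016; Feldman & Steinke, 2018). We show that, combined with a change of measure, this technique gives the optimal constant exactly when $\alpha\le2$. Higher orders require an inequality that treats several records together.

**Contributions.** Write $\Sigma_\alpha=\sum_{j\ge1}(\alpha-j)_+$.

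1. **The Exact Leakage Rate:** We prove upper and lower bounds, with matching leading constants, on the information revealed by $k$ adaptive rounds (Theorem 3.1).
2. **The Cost of Reconstruction:** We determine how many rounds are needed to recover a sample of long records (Theorem 3.2).
3. **An Inequality for Correlated Inputs:** A bound on Sibson information under independent inputs constrains Shannon information under every joint input law (Lemma 5.1).
4. **A Matching Construction:** A single hash function yields algorithms that meet the budget under every data distribution and attain the rate (Lemma 5.2).

Section 2 sets up the model and Section 3 states the main results. Section 4 treats particular orders, Section 5 presents the two main lemmas, and Section 6 concludes. Full proofs are in the appendices.

## 2 PRELIMINARIES

Alphabets are finite but otherwise arbitrary, and logarithms are natural. We fix $\alpha\in(1,\infty)$ and $v_0>0$, and write $\alpha'=\alpha/(\alpha-1)$. Constants denoted by $C$ or hidden in $\mathcal O(\cdot)$ depend only on $\alpha$ and $v_0$. Throughout, $n\ge\alpha$ and $v\ge v_0$.

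### 2.1 THE MEASURE $V_\alpha$

An algorithm is a kernel $p(w|s)$ whose input is a sample $S=(Z_1,\dots,Z_n)\in\mathcal Z^n$. Given a law of $S$, set
$$V_\alpha(S;W)=\sum_w\big\|p(w|S)-p(w)\big\|_\alpha,\qquad U_\alpha(S;W)=\sum_w\big\|p(w|S)\big\|_\alpha .$$
Sibson's information is $I_\alpha=\alpha'\log U_\alpha$, and it is at least the Shannon information $I$ (Verdú, 2015). The triangle inequality gives
$$U_\alpha\le1+V_\alpha,\qquad I\le I_\alpha\le\alpha'\log(1+V_\alpha).\tag{1}$$

### 2.2 ADAPTIVE REUSE OF A SAMPLE

**Definition 2.1** (Admissible algorithms). *We consider three classes of algorithms, each with an associated number $\kappa$.*

| Class | Requirement | $\kappa$ |
|---|---|---|
| $\mathsf{sym}$ | Invariant under reordering the sample, and $V_\alpha\le v$ under every $\mu^{\otimes n}$ | $\log(n^n/n!)=n-\mathcal O(\log n)$ |
| $\mathsf{iid}$ | $V_\alpha\le v$ under every $\mu^{\otimes n}$ | $n\log n$ |
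| $\mathsf{prod}$ | $V_\alpha\le v$ under every $\mu_1\otimes\dots\otimes\mu_n$ | $0$ |

Fix a class. A *$k$-round analysis* assigns an admissible algorithm to each round $t\le k$ and each history $w^{t-1}$. That algorithm is run on $S$ with fresh randomness and produces $W_t$. Define
$$\mathcal I(k)=\sup I(S;W_1,\dots,W_k),$$
where the supremum is over alphabets $\mathcal Z$, laws $S\sim\mu^{\otimes n}$, and $k$-round analyses. Finally, put
$$B=\alpha\log(1+v)+\kappa,\qquad m=\lceil n+B\rceil,\qquad\Delta=\log m.$$

## 3 THE $V_\alpha$ LEAKAGE RATE

### 3.1 A SHARP COMPOSITION THEOREM

Our main result covers the three classes with one formula. The upper bound is proved in Appendix B and the lower bound in Appendix E.

**Theorem 3.1.** *For each class and every $k\ge1$,*
$$\frac n{\Sigma_\alpha}\,(k-C\Delta)_+\,(B-C\Delta)_+\;\le\;\mathcal I(k)\;\le\;\frac n{\Sigma_\alpha}\,k\,(B+C\Delta).\tag{2}$$
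*Hence $\mathcal I(k)=(1+o(1))\,knB/\Sigma_\alpha$ whenever $k/\Delta\to\infty$ and $B/\Delta\to\infty$.*

**Remark** (The role of the budget). *For fixed $v$, the rate per round is asymptotically $n^2/\Sigma_\alpha$ in $\mathsf{sym}$ and $n^2\log n/\Sigma_\alpha$ in $\mathsf{iid}$. Replacing $v$ by a smaller constant changes neither rate. Raising $\alpha$ lowers both, roughly as $\alpha^{-2}$.*

**Remark** (One distribution is not enough). *Suppose that $V_\alpha\le2$ is required only under the true law, and that $S$ is a uniform bit string. If a prefix of $L$ nats is known, consider the algorithm that checks this prefix and, when it matches, reveals the next $L/(\alpha-1)-\mathcal O(1)$ nats. By (9) below, it meets the budget. Leakage then grows geometrically in $k$. The linear bound therefore depends on having the guarantee for every $\mu$.*

### 3.2 RECONSTRUCTING THE SAMPLE

Let the records be uniform on $\{0,1\}^b$ and put $d=b\log2$. Let $R$ be the least number of rounds in which an analysis can recover the multiset of records with probability at least $1-1/m$.

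**Theorem 3.2.** *There are constants $C_0,C$ such that, for each class, if $B\ge C_0\Delta$ and $b\ge\lceil3\log_2m\rceil$, then*
$$\Big(1-\frac{C\Delta}B\Big)\frac{\Sigma_\alpha d}B-C\;\le\;R\;\le\;\Big(1+\frac{C\Delta}B\Big)\frac{\Sigma_\alpha d}B+C\Delta.\tag{3}$$

The construction is in Appendix D and the converse is in Appendix E.

**Remark** (Memorization and generalization). *For fixed $v$ in $\mathsf{sym}$, records of $\lceil3\log_2m\rceil$ bits are recovered in $\mathcal O(\log n)$ rounds. The loss $\mathbf 1\{z\notin S\}$ then has generalization gap $1-o(1)$, a failure like that found by Nissim et al. (2018). Thus (2) should be read as a limit on memorization, which persists after generalization has been lost.*

## 4 SPECIAL CASES OF $\alpha$

### 4.1 The $\alpha=2$ Case: Variance Stability

Here $\Sigma_2=1$. Fix $v$ and let $n\to\infty$. Order-invariant algorithms with $\sum_w\sqrt{\mathrm{Var}_S[p(w|S)]}\le v$ for every $\mu$ have
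$$R=(1+o(1))\,d/n\qquad\text{when }d/(n\log n)\to\infty.$$
The sample holds about $nd$ nats, and each algorithm on its own reveals at most $2\log(1+v)$. In this range, a *larger* sample is reconstructed in *fewer* rounds.

### 4.2 The $\alpha>2$ Case: Beyond One Record at a Time

The function $\Sigma_\alpha$ is piecewise linear. It equals $\alpha-1$ on $(1,2]$ and $\binom\alpha2$ at integers. Conditioning on all records but one yields the denominator $\alpha-1$, and so loses a factor $\alpha/2$ at integer orders.

The same constant gives the price of adaptivity for Sibson information.

**Corollary 4.1.** *Suppose that each round is required to satisfy $I_\alpha\le c$ under every product law. As $\min\{k,c\}/\log(n+c)\to\infty$, the largest possible value of $I(S;W^k)$ is*
$$(1+o(1))\,\frac{n(\alpha-1)}{\Sigma_\alpha}\,kc .$$

*Proof.* Take $v=e^{c/\alpha'}-1$ in $\mathsf{prod}$, so that $B=(\alpha-1)c$. The proof of the upper bound in (2) uses only $U_\alpha\le1+v$, which is equivalent to $I_\alpha\le c$. By (1), the algorithms in the lower bound meet this condition. $\square$

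### 4.3 The Shannon Endpoint

A budget on Shannon information under every i.i.d. law gives exponentially weaker protection. Fix $c>0$ and require $I\le c$ of each order-invariant round.

By Theorem 3.2 and (1), $\mathcal O(\log n)$ such rounds reveal, with high probability, the set of distinct $\mathcal O(\log n)$-bit prefixes of uniform records. Under any $\mu$, a sample has this set of prefixes with probability at most $p=n!/n^n$. Consider an algorithm that reveals $c/(2p)$ further nats on this event and is silent otherwise. Its output entropy is at most $c$ for large $n$. Each later round can therefore reveal $e^{(1-o(1))n}$ nats, whereas the rate is of order $n^2$ for every fixed $\alpha>1$.

## 5 WHERE THE CONSTANT $\Sigma_\alpha$ COMES FROM

The upper bound rests on the following lemma, proved in Appendix A. Its hypothesis concerns independent inputs, while its conclusion allows arbitrary dependence.

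**Lemma 5.1.** *Let $1\le r<\alpha$ be an integer and let $B\ge0$. Suppose that a kernel $p(w|x_1,\dots,x_r)$ satisfies $U_\alpha\le e^{B/\alpha}$ under every product law. Then, under every joint law of $X=(X_1,\dots,X_r)$,*
$$\alpha I(X;W)-\sum_{i=1}^rI(X_1,\dots,X_i;W)\le B+C\log(2+B).\tag{4}$$

For the lower bound, we reveal a hash of the sample a piece at a time. Each algorithm answers only if its input agrees with the part already revealed. This use of an earlier output follows the syndrome idea of Rogers et al. (2016). The difficulty is to control the set of agreeing inputs under every $\mu$, including distributions chosen after the hash.

**Lemma 5.2.** *Let $m\ge8$ and $2\le n\le m$ be integers. Let $N=2^b$ with $2\le b\le2m^2$, and let $d=\log N$. Let $\Omega$ be a family of $n$-subsets of $[N]$, and let $\omega\ge1$ be such that*
$$P_\nu(s):=\omega\prod_{z\in s}\nu(z)\quad\text{satisfies}\quad\sum_{s\in\Omega}P_\nu(s)\le\Big(\sum_z\nu(z)\Big)^n\quad\text{for all }\nu\ge0.\tag{5}$$
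*There is an injection $\phi:\Omega\to\{0,1\}^{3nb}$ with the following property. For a string $u$, let $L=|u|\log2$ and $E_u=\{s:\phi(s)\text{ begins with }u\}$. For every $u$, every distribution $\mu$ on $[N]$ and every $j\in[n]$, there is a partition $E_u=F\cup G$ with*
$$\sum_{s\in G}P_\mu(s)\le m^{11j}e^{(j-1)d-L},\qquad\Big(\sum_{s\in F}P_\mu(s)^{1/j}\Big)^j\le m^{11j}\frac\omega{n^n}.\tag{6}$$

The proof is in Appendix C. Informally, once somewhat more than $(j-1)d$ nats of the hash are known, $G$ is negligible. The bound on $F$ then allows about $B/(\alpha-j)$ new nats per round, so the $j$th stretch of $d$ nats costs $(\alpha-j)d/B$ rounds. When $j\ge\alpha$, the bound on $F$ imposes no restriction, and the known prefix grows geometrically. The total cost is about $\Sigma_\alpha d/B$ rounds.

## 6 CONCLUSION AND FUTURE WORK

A distribution-free bound on $V_\alpha$ forces information to accumulate at most linearly under adaptive reuse, and the optimal slope is $nB/\Sigma_\alpha$ to first order. Two questions remain.

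- **Efficient Constructions:** Our hash is obtained by the probabilistic method. We do not know whether a polynomial-time analysis attains the same rate.
- **Other Parameter Ranges:** Our constants depend on $\alpha$ and $v_0$, and (2) is sharp in $\mathsf{prod}$ only for budgets superpolynomial in $n$. Growing orders, vanishing budgets, and small budgets in $\mathsf{prod}$ are not settled here.

## A PROOF OF LEMMA 5.1

We use the strong functional representation lemma of Li & El Gamal (2018) in its conditional form. For finite-valued $(W,Y,T)$, the joint law can be realized with $Y=g(W,T,\xi)$, where $\xi$ is independent of $(W,T)$ and
$$H(Y|T,\xi)\le I(W;Y|T)+\log\big(1+I(W;Y|T)\big)+4.$$
This form follows from the unconditional lemma by treating each value of $T$ separately and applying Jensen's inequality. The published bound is in bits and implies the displayed bound in nats.

**Step 1: Generate the input from the output.** Draw $W$ first. Then generate $X_i=g_i(W,X_{<i},\xi_i)$ for $i=1,\dots,r$, each time with a fresh $\xi_i$ supplied by the lemma. The pair $(X,W)$ has the required law, and $\xi=(\xi_1,\dots,\xi_r)$ is independent of $W$. Given $\xi$, the input is a function $x^\xi(W)$ of the output.

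Put $\eta=\log(1+I(X;W))+4$. By the chain rule,
$$H(X_i|\xi)\le\sum_{l\le i}H(X_l|X_{<l},\xi_l)\le I(X_{\le i};W)+r\eta.\tag{7}$$

**Step 2: Choose a product law.** Let $\mu_i^\xi$ be the law of $X_i$ given $\xi$. Apply the hypothesis to $\bigotimes_i\mu_i^\xi$, and in the norm of $p(w|\cdot)$ keep only the point $x^\xi(w)$. Since $W$ is independent of $\xi$,
$$e^{B/\alpha}\ge\sum_{w:\,p(w)>0}p\big(w|x^\xi(w)\big)\prod_i\mu_i^\xi\big(x_i^\xi(w)\big)^{1/\alpha}
=\mathbb E\Big[\frac{p(W|X)}{p(W)}\prod_i\mu_i^\xi(X_i)^{1/\alpha}\,\Big|\,\xi\Big].$$
Take logarithms, apply Jensen's inequality, and average over $\xi$. This gives
$$B\ge\alpha I(X;W)-\sum_iH(X_i|\xi).$$

**Step 3: Bound the error term.** By (7), the left side of (4) is at most $B+r^2\eta$. It is also at least $(\alpha-r)I(X;W)$. Since $\alpha>r$ and $\eta$ is logarithmic in $I(X;W)$, it follows that $I(X;W)\le C(1+B)$. Hence $r^2\eta\le C\log(2+B)$. $\square$

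## B PROOF OF THE UPPER BOUND IN THEOREM 3.1

**Step 1: Pass to all product laws.** We claim that every admissible algorithm satisfies $U_\alpha\le e^{B/\alpha}$ under every $\nu_1\otimes\dots\otimes\nu_n$. In $\mathsf{prod}$ this is (1).

For the other classes, let $\mu=\frac1n\sum_i\nu_i$. Expanding the product gives
$$\mu^{\otimes n}\ge n^{-n}\sum_{\pi}\nu_{\pi(1)}\otimes\dots\otimes\nu_{\pi(n)},$$
where $\pi$ ranges over permutations. In $\mathsf{iid}$, keep the identity term. In $\mathsf{sym}$, all $n!$ terms give the same integral of $p(w|\cdot)^\alpha$. In both cases,
$$\mathbb E_{\otimes_i\nu_i}\,p(w|S)^\alpha\le e^\kappa\,\mathbb E_{\mu^{\otimes n}}\,p(w|S)^\alpha .$$
Taking $\alpha$th roots and summing over $w$ proves the claim.

**Step 2: Bound one round.** Let $r=\lceil\alpha\rceil-1$. Fix distinct indices $i_1,\dots,i_r$, and let $T_j$ consist of the last $j$ of them. Define
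$$a_{t,j}=I\big(Z_{T_j};W_t\,\big|\,Z_{T_j^c},W^{t-1}\big),\qquad a_{t,0}=0.$$
Condition on $(Z_{T_r^c},W^{t-1})$. The algorithm of round $t$ becomes a kernel with input $(Z_{i_1},\dots,Z_{i_r})$. By Step 1, with point masses on the other coordinates, this kernel satisfies the hypothesis of Lemma 5.1. The chain rule gives
$$I\big(Z_{i_1},\dots,Z_{i_l};W_t\,\big|\,Z_{T_r^c},W^{t-1}\big)=a_{t,r}-a_{t,r-l}.$$
Averaging (4) over the conditioning therefore yields
$$(\alpha-r)a_{t,r}+\sum_{j=1}^{r-1}a_{t,j}\le B+C\Delta.\tag{8}$$

**Step 3: Sum over rounds and average over indices.** The chain rule also gives $\sum_ta_{t,j}=I(Z_{T_j};W^k|Z_{T_j^c})$. We now use the argument behind Han's inequality. For every $T\subseteq[n]$, independence of the records implies
$$I(Z_T;W^k|Z_{T^c})\ge\sum_{i\in T}\big[H(Z_i)-H(Z_i|Z_{<i},W^k)\big].$$
Over all $i\in[n]$, the bracketed terms sum to $I(S;W^k)$. For a uniformly random $j$-subset $T$, the left side thus has mean at least $(j/n)I(S;W^k)$.

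Sum (8) over $t$ and average over $i_1,\dots,i_r$ to obtain
$$\Big[(\alpha-r)r+\frac{r(r-1)}2\Big]\frac{I(S;W^k)}n\le k(B+C\Delta).$$
The bracket equals $\sum_{j=1}^r(\alpha-j)=\Sigma_\alpha$. $\square$

## C PROOF OF LEMMA 5.2

Choose the labels $\phi(s)$ independently and uniformly. Two labels coincide with probability at most $N^{2n}N^{-3n}<1/4$.

**Step 1: Discretize the distributions.** Let
$$\Gamma=\{e^{-i/n}:i\in\mathbb Z,\ 0\le i\le n\log(nN)\},$$
so that $|\Gamma|<m^4$. A *weighting* is a function $\nu:[N]\to\Gamma\cup\{0\}$ of total mass at most $e^{2/n}$. Every distribution $\mu$ lies below a positive weighting. To see this, round $\max\{\mu(z),1/(nN)\}$ up to $\Gamma$; the resulting mass is at most $e^{1/n}(1+1/n)\le e^{2/n}$.

By (5), a weighting satisfies $\sum_sP_\nu(s)\le e^2$. If $P_\nu(s)>0$, the *level* of $s$ is the integer $a$ with $e^{1-a}<P_\nu(s)\le e^{2-a}$. Levels satisfy $0\le a\le2+n\log(nN)<m^4$, and at most $e^{a+1}$ sets have level $a$.

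**Step 2: Exclude large dense families.** Given $j$, put $\theta=j-1+1/d\le j$. Call $\mathcal D\subseteq\Omega$ *dense* if $|\bigcup\mathcal D|\le\theta|\mathcal D|$. We claim that, with probability at least $3/4$, the following holds for all $u,j,a$ and all weightings:

> Every dense subfamily of $E_u$ whose members have level $a$ has size less than $\max\{m^4,M_a\}$, where $M_a=(Nm^4)^\theta e^{a+3-L}$.

Fix $u,j,a$ and a size $q\ge\max\{m^4,M_a\}$. In a counterexample of size $q$, we may set $\nu$ to zero outside $\bigcup\mathcal D$ without changing the levels of its members. At most $(Nm^4)^{\theta q}$ weightings have support of size at most $\theta q$. For each of them, there are at most $(e^{a+2}/q)^q$ families of $q$ sets of level $a$. Each family lies in $E_u$ with probability $e^{-Lq}$.

A counterexample of size $q$ therefore exists with probability at most $(M_a/(eq))^q\le e^{-q}$. Summing over $u,j,a,q$ gives at most
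$$2^{6m^3+1}\cdot m\cdot m^4\cdot2e^{-m^4}<1/4.$$
Fix an injective $\phi$ for which the claim holds.

**Step 3: Define the partition.** Fix $u,j,\mu$ and a positive weighting $\nu\ge\mu$. Among the members of $E_u$ of level $a$, choose an inclusion-maximal dense subfamily $\mathcal D_a$, possibly empty. Let $\mathcal R_a$ consist of the remaining members of that level.

Let $G$ be the union of those $\mathcal D_a$ with $|\mathcal D_a|\ge m^4$, and let $F=E_u\setminus G$. By Step 2,
$$\sum_{s\in G}P_\mu(s)\le\sum_aM_ae^{2-a}\le e^6m^{4j+4}e^{(j-1)d-L}\le m^{11j}e^{(j-1)d-L}.$$

**Step 4: Assign $j$ points to each member of $F$.** No nonempty subfamily of $\mathcal R_a$ is dense, since otherwise it could be added to $\mathcal D_a$. The fractional form of Hall's theorem, a consequence of max-flow min-cut, gives numbers $x_{s,z}\ge0$ for $z\in s\in\mathcal R_a$ with
$$\sum_{z\in s}x_{s,z}=\theta,\qquad\sum_{s\ni z}x_{s,z}\le1.$$
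For fixed $s$, the largest $j-1$ of these numbers sum to at most $j-1$. The $j$th largest is therefore at least $1/(nd)$. Let $A(s)$ consist of $j$ points of $s$ with the largest values. Each point belongs to $A(s)$ for at most $nd$ members $s$ of $\mathcal R_a$.

For members of a family $\mathcal D_a$ of size less than $m^4$, let $A(s)$ be any $j$ points of $s$. Summing over levels, each point belongs to $A(s)$ for at most $m^4(nd+m^4)\le2m^8$ members of $F$.

**Step 5: Bound the sum over $F$.** Apply the AM–GM inequality to the $n-j$ points of $s\setminus A(s)$, with the convention $0^0=1$:
$$P_\mu(s)\le\frac{\omega}{(n-j)^{n-j}}\,\mu(A(s))^j\le\frac\omega{n^n}(en)^j\,\mu(A(s))^j.$$
Step 4 gives $\sum_{s\in F}\mu(A(s))\le2m^8$. Hence
$$\sum_{s\in F}P_\mu(s)^{1/j}\le2em^9\,(\omega/n^n)^{1/j},$$
which proves the second bound in (6). $\square$

## D PROOF OF THE UPPER BOUND IN THEOREM 3.2

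Put $J=\lceil\alpha\rceil\le n$ and $D=11J\Delta+\alpha\log(8+8/v_0)$. Choose $C_0$ so that $B\ge C_0\Delta$ implies $m\ge8$ and $B\ge2(D+\alpha)$. By a *test law* we mean a law under which the chosen class requires $V_\alpha\le v$.

**Step 1: Two kinds of rounds.** A *bit question* returns a specified binary function of $S$ with probability $p=\min\{1,v_0/2\}$, and an erasure symbol otherwise. Under every law it has $V_\alpha\le2p\le v$. We repeat each question until it is answered. By a Chernoff bound, $K$ questions take at most $\lceil8K/p\rceil$ rounds in total, except with probability $e^{-K}$.

A *gated round* is specified by disjoint events $A_w$. It outputs $w$ on $A_w$, and $\bot$ outside their union. Since $\|\mathbf 1_A-\mathbb P(A)\|_\alpha\le2\mathbb P(A)^{1/\alpha}$,
$$V_\alpha\le2\sum_w\mathbb P(A_w)^{1/\alpha}+2\,\mathbb P\Big(\bigcup_wA_w\Big)^{1/\alpha}\le4\sum_w\mathbb P(A_w)^{1/\alpha}.\tag{9}$$
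The analysis gives up if it receives $\bot$ or exceeds its allotted rounds. Unused rounds run constant algorithms.

**Step 2: Tags and blocks.** Let $\tau=\lceil3\log_2m\rceil$. In $\mathsf{sym}$ and $\mathsf{iid}$, the *tag* of a record is its first $\tau$ bits. For the uniform sample, the tags are distinct except with probability $\binom n22^{-\tau}\le1/(2m)$. In $\mathsf{prod}$, the tag of $Z_i$ is the index $i$, written in $\tau$ bits.

In $\mathsf{iid}$ only, we first learn the permutation $\pi$ that sorts the tags, as described in Step 5.

Split the $b$ coordinates into $Q=\lceil b/m^2\rceil$ blocks of at most $m^2$ bits, and treat one block at a time. For the current block, the pair (tag, contents of the block) lies in an alphabet of size $N\le2^{2m^2}$. Write $\delta=\log N$.

Let $Y$ be the set of the $n$ pairs. Set $Y=\bot$ if two tags coincide or, in $\mathsf{iid}$, if $\pi$ does not sort the tags. We apply Lemma 5.2 to this alphabet with the following choices.

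| Class | $\Omega$ | $\omega$ | $\lambda$ |
|---|---|---|---|
| $\mathsf{sym}$ | All $n$-subsets | $n!$ | $1$ |
| $\mathsf{iid}$ | All $n$-subsets | $n!$ | $1/n!$ |
| $\mathsf{prod}$ | Sets with one pair for each tag $1,\dots,n$ | $n^n$ | $1$ |

Condition (5) follows from the multinomial theorem in the first two rows and from AM–GM in the third. Given a test law, let $\mu$ be the average of the laws of the $n$ pairs. In each row,
$$\mathbb P(Y=s)\le\lambda P_\mu(s),\qquad\lambda\le1,\qquad\lambda\omega/n^n=e^{-\kappa}.\tag{10}$$
In the second row, this holds because at most one ordering of $s$ agrees with $\pi$. In the first row, $Y$ is order-invariant, and so is every algorithm below.

**Step 3: Admissible extensions.** Suppose that a prefix $u$ of $\phi(Y)$ is known, of length $L$ nats. To obtain the next $\ell$ nats, use the gated round with the $e^\ell$ events $A_w=\{Y\in E_{uw}\}$.

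Fix a test law and $j\le J$, and take $F,G$ from Lemma 5.2. Hölder's inequality and (10) give
$$\sum_w\mathbb P(Y\in G\cap E_{uw})^{1/\alpha}\le\big(m^{11j}e^{(\alpha-1)\ell+(j-1)\delta-L}\big)^{1/\alpha}.$$
By (6), (10) and subadditivity, the numbers $y_w=\mathbb P(Y\in F\cap E_{uw})^{1/j}$ sum to at most $(m^{11j}e^{-\kappa})^{1/j}$. Use Hölder's inequality if $j<\alpha$, and superadditivity of $y\mapsto y^{j/\alpha}$ otherwise. This gives
$$\sum_w\mathbb P(Y\in F\cap E_{uw})^{1/\alpha}=\sum_wy_w^{j/\alpha}\le\big(m^{11j}e^{(\alpha-j)_+\ell-\kappa}\big)^{1/\alpha}.$$
Both bounds are at most $v/8$ provided that
$$(\alpha-1)\ell\le L-(j-1)\delta-D\qquad\text{and}\qquad(\alpha-j)_+\ell\le B-D.\tag{11}$$
For the second bound we used $(1+v)/(1+1/v_0)\le v$. The conditions (11) do not involve the test law. By (9), the round is admissible whenever they hold for some $j\le J$.

**Step 4: Reveal the label.** First use $\mathcal O(\Delta)$ bit questions to reach $L\ge D+\alpha$. Then run stages $j=1,\dots,J$. Each round of stage $j$ requests the largest whole number of remaining bits that (11) allows for this $j$. A stage $j<J$ ends when $L\ge j\delta+D+\alpha$. We stop as soon as the whole label is known.

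During stage $j$, the quantity
$$x=L-(j-1)\delta-D-(\alpha-1)$$
lies in $[1,6m^3]$. Rounding to whole bits loses less than one nat. Every round that does not finish the label therefore does at least one of the following:

- it multiplies $x$ by at least $\alpha'$;
- $j<J$, and it increases $L$ by at least $(B-D-\alpha)/(\alpha-j)$.

Each stage has $\mathcal O(\Delta)$ rounds of the first kind. A stage $j<J$ has at most $1+(\alpha-j)\delta/(B-D-\alpha)$ rounds of the second kind. The number of gated rounds for this block is thus at most
$$\frac{\Sigma_\alpha\,\delta}{B-D-\alpha}+\mathcal O(\Delta).\tag{12}$$
Since $\phi$ is injective, its value determines $Y$.

**Step 5: Learn the order in $\mathsf{iid}$.** Encode permutations injectively in $\lceil\log_2n!\rceil$ bits. Under any i.i.d. law, the sorting permutation is uniform given that the tags are distinct. The event that the tags are distinct and the code has a given prefix of $L$ nats therefore has probability at most $2e^{-L}$.

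By (9) and Hölder's inequality, a gated extension by $\ell$ nats is admissible when $(\alpha-1)\ell\le L-D$. After $\mathcal O(\Delta)$ bit questions, the known prefix grows geometrically as in Step 4. The permutation is found in $\mathcal O(\Delta)$ further rounds.

**Step 6: Count the rounds.** Distinct tags link the recovered blocks into complete records. The values of $\delta$ over all blocks sum to at most $d+Q\tau$, and $Q\le1+2d/B^2$.

The number of bit questions is at most some $K=\mathcal O(Q\Delta)$, and we may take $K\ge\log(2m)$. By Steps 1 and 2, the total failure probability is at most $1/m$. By (12), the number of rounds is at most
$$\frac{\Sigma_\alpha d}{B-D-\alpha}+\mathcal O(Q\Delta)\le\Big(1+\frac{C\Delta}B\Big)\frac{\Sigma_\alpha d}B+C\Delta.\qquad\square$$

## E PROOFS OF THE TWO LOWER BOUNDS

Under the uniform law, each multiset of records has probability at most $n!e^{-nd}$. By Fano's inequality, any analysis that recovers the multiset with probability at least $1-1/m$ satisfies
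$$I(S;W^k)\ge\Big(1-\frac1m\Big)(nd-\log n!)-\log2\ge n\Big[\Big(1-\frac1m\Big)d-2\Delta\Big].\tag{13}$$

**Theorem 3.2.** Combining (13) with Appendix B gives
$$R\ge\Sigma_\alpha\,\frac{(1-1/m)d-2\Delta}{B+C\Delta}.$$
Since $m\ge B\ge C_0\Delta$, the lower bound in (3) follows.

**Theorem 3.1.** We may assume that $k$ and $B$ exceed a sufficiently large constant multiple of $\Delta$, since otherwise the claimed lower bound is zero. Let $C_1$ be the constant obtained in Appendix D. Choose the largest $b$ for which the upper bound in (3) is at most $k$. Then
$$d\ge\frac{(k-C_1\Delta)(B-C_1\Delta)}{\Sigma_\alpha}-1,$$
and in particular $b\ge\tau$.

Appendix D gives a $k$-round analysis to which (13) applies. Because $m\ge B$, we have $(1-1/m)(B-C_1\Delta)\ge B-C_1\Delta-1$. Therefore
$$\mathcal I(k)\ge n\Big[\frac{(k-C_1\Delta)(B-C_1\Delta-1)}{\Sigma_\alpha}-3\Delta\Big]\ge\frac n{\Sigma_\alpha}(k-C_1\Delta)(B-C\Delta),$$
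where the last step uses $k-C_1\Delta\ge1$. This proves the lower bound in (2). $\square$
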